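# Quantifier-Free Reasoning with Datatypes and Codatatypes Nested through Finitary Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a combination method for datatypes and codatatypes whose recursion passes through other theories. It covers parametric containers whose values hold finitely many distinct elements. For a fixed declaration, it reduces quantifier-free satisfiability to problems in the individual theories with two kinds of side conditions. For infinite element sorts the requirement is exact: a theory can decide these problems if and only if one test declaration over it is decidable. In that setting, decidability under nesting is modular for datatypes, but we show that it is not modular for codatatypes. Fixed declarations over arrays, sets, multisets and vectors are in NP. They remain decidable when sequences with concatenation, but without length, are added.

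## 1 Introduction

The children of a node in a data structure are often stored in an array, a set or a sequence. An SMT solver has a procedure for each of these containers, and another for constructors. Yet the Nelson–Oppen method [2] does not turn them into a procedure for the recursive type, because no single procedure sees the recursion.

Hakak, Zohar, Reynolds, Barrett and Tinelli [1] solve this problem for datatypes nested through arrays. Their theorem assumes stable infiniteness and excludes recursion through indices. They point out that sets, sequences and other containers have the same defect, and they ask for a general solution.

We give such a solution, and it also covers codatatypes. There the defect is different. Cycles are allowed, but two values that unfold in the same way must be equal. A *disequality* can therefore fail for a reason that is invisible to every component.

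All results concern quantifier-free formulas, fixed declarations, and finitary parametric containers (Definition 3). We prove the following.

(i) Satisfiability reduces in nondeterministic polynomial time to *restricted problems* of the components. Recursion and corecursion may be mixed, and sorts may be finite (Theorems 10 and 11).

(ii) Conversely, the restricted problems of a theory over infinite element sorts reduce to a single test declaration. For datatypes the test adds only constructors. For codatatypes it adds constructors and finite sets (Theorem 12).

(iii) The finite sets cannot be omitted. There is a theory, with countably many predicates, that is decidable under every nesting with constructors but becomes undecidable when finite sets are added (Theorem 15).

(iv) Nesting through arrays (including their indices), sets and multisets with cardinality, and vectors with length is in NP. Adding sequences with concatenation, without length, preserves decidability (Theorem 16).

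**Informal overview:** Consider possibly infinite trees built by one constructor $\mathit{node}$ from a finite sequence of trees. Our running example is

$$\varphi_0:\quad x=\mathit{node}(uv)\ \wedge\ y=\mathit{node}(vu)\ \wedge\ u[x]=[x]u\ \wedge\ v[y]=[y]v\ \wedge\ x\neq y .$$

The word equations say that $u=x^m$ and $v=y^n$. The naive combination accepts any $m,n\geq1$, since then $uv\neq vu$. But $x$ and $y$ both unfold to the complete $(m+n)$-ary tree, so $\varphi_0$ is unsatisfiable. The two trees differ only if they already differ.

Our procedure guesses the order in which values get distinguished. Here it asks the sequence solver whether $uv$ and $vu$ can differ *after the letters $x$ and $y$ are identified*, and the answer is no. Forbidden cycles are excluded by a second kind of question: whether a container can avoid given elements.

**Related work:** As in [1], each value has two representations, one as an element and one as a container. Reynolds and Blanchette [3] decide codatatypes without nesting. Krstić et al. [4] combine parametric theories without recursion across them. Dovier, Piazza and Rossi [9] treat particular well-founded lists, multisets and sets.

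The closest work comes from unification theory. Our occurrence restrictions are the linear constant restrictions of Baader and Schulz [5, 6]. Kepser [7] extended their method to negation in well-founded amalgams of quasi-free structures. The purely inductive cases of (i) and (ii) adapt these ideas to many-sorted containers. For non-well-founded values, the rational amalgamation of Kepser and Schulz [8] treats positive constraints. We know of no earlier general combination method for disequalities between such values. The coinductive and mixed cases are our main contribution.

We also use the functorial view of containers [10], the parity description of nested fixed points [11], partition refinement [12], and a saturation argument of Colcombet and Fijalkow [13]. For sequences, we apply the Hilbert method [16, 17] to the solution sets computed in [14]. Ciobanu and Zetzsche [15] used those solution sets to decide counting inequations. Our disequalities also depend on the order of letters.

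**Outline:** Section 2 fixes notation, and Section 3 defines the semantics. Section 4 presents the procedure and its converse. Section 5 applies it to concrete theories. The proofs of the theorems are in the appendix.

## 2 Preliminaries

### 2.1 Signatures and Formulas

A signature has finitely many sorts and a computable set of predicates. Functions are represented by their graphs, and terms are flattened with fresh variables. A *formula* is a Boolean combination of atoms over variables. A *cube* is a conjunction of literals.

For a finite set $P$ of sorts, a *$P$-set* is a family $X=(X_p)_{p\in P}$ of possibly empty sets. Maps, subsets and equivalences are taken sort by sort, and elements of different sorts count as distinct. An equivalence on a subset is extended to the whole set by the identity.

### 2.2 Functors and Supports

For a functor $F$ on $P$-sets, write $f\cdot a$ for $F(f)(a)$. We call $F$ *finitary* if it preserves inclusions and each $a\in F(X)$ has a finite *support* $\operatorname{supp}(a)\subseteq X$ such that

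$$F(Y)=\{a\in F(X)\mid \operatorname{supp}(a)\subseteq Y\}\qquad\text{for all }Y\subseteq X.$$

An injection $f$ is a bijection followed by an inclusion. Hence $F(f)$ is injective and $\operatorname{supp}(f\cdot a)=f(\operatorname{supp}(a))$.

For an equivalence $E$ on $X$ with quotient map $q_E$, write $a\equiv_E b$ if $q_E\cdot a=q_E\cdot b$.

**Lemma 1.** Let $a,b\in F(X)$, $T=\operatorname{supp}(a)\cup\operatorname{supp}(b)$, and $f:X\to Y$.

1. $f\cdot a=f\cdot b$ iff $a\equiv_{\ker f}b$.
2. If $a\equiv_E b$ and $f$ maps $E$-related elements of $T$ to $E'$-related elements, then $f\cdot a\equiv_{E'}f\cdot b$.

*Proof:* For 1, $f$ is $q_{\ker f}$ followed by an injection. For 2, item 1 gives $a\equiv_{E|T}b$ in $F(T)$, and the restriction of $q_{E'}f$ to $T$ factors through $q_{E|T}$. ∎

In particular, $\equiv_E$ grows with $E$. Also, $a\equiv_E b$ implies $a=b$ when $E$ is the identity on $T$.

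### 2.3 Final Coalgebras

A finitary endofunctor $F$ of $S$-sets has a final coalgebra $\xi:N\to F(N)$, and $\xi$ is a bijection (see [18]). Finality means that for each $c:Z\to F(Z)$ there is exactly one *homomorphism* $h:Z\to N$, that is, one map with $\xi h(z)=h\cdot c(z)$. We need two standard consequences.

**Lemma 2.**

1. Suppose an equivalence $\sim$ on $N$ is generated by pairs $(d,e)$ with $\xi d\equiv_\sim\xi e$. Then $\sim$ is the identity.
2. Let $X,H$ be disjoint, $\beta:X\to F(X\cup H)$ and $v:H\to N$. Exactly one $h:X\cup H\to N$ extends $v$ and satisfies $\xi h(x)=h\cdot\beta(x)$ for all $x\in X$.

*Proof:* In 1, $\xi$ induces a coalgebra on $N/{\sim}$. The composite $N\to N/{\sim}\to N$ is a homomorphism, so it is the identity. In 2, the required maps correspond to the homomorphisms from the coalgebra on $X\uplus N$ given by $x\mapsto(\mathrm{id}\uplus v)\cdot\beta(x)$ and $d\mapsto\xi d$. ∎

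## 3 The Theory of Nested (Co)datatypes

Two things must be settled: which theories can be nested, and which values the nested sorts contain.

### 3.1 First challenge: parametricity

Cardinality and set difference do not commute with maps that identify elements. We therefore constrain operations only along injections.

**Definition 3 (Container theory).** A *container theory* $C$ consists of:

- a signature whose sorts are divided into *parameters* $P$ and *own sorts*;
- a finitary functor $F_s$ from $P$-sets to sets, for each own sort $s$;
- for each $P$-set $X$, a structure $C(X)$ that interprets a parameter $p$ by $X_p$, and an own sort $s$ by a set of *legal* values in $F_s(X)$.

We require *parametricity*: for every injection $f:X\to Y$, a value $a$ is legal iff $f\cdot a$ is, and the induced map $C(X)\to C(Y)$ preserves and reflects all predicates.

**Example 4.** The following are container theories.

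- Any *structure*, such as the reals or an infinite pure set. It has no parameters.
- A *constructor theory*. It has finitely many free constructors, with testers and selectors, and their fields are parameters. Wrongly applied selectors are uninterpreted functions, which we assume removed by Ackermann's reduction.
- $\mathsf{Seq}$, with $F(X)=X^*$. It has the empty sequence, unit sequences $[x]$, concatenation and membership.
- $\mathsf{Col}$, with the integers under linear arithmetic and any fixed number of parameters. Over each parameter it has finite sets and finite multisets, with $\emptyset$, singletons, $\cup,\cap,\setminus,\subseteq,\in$ and cardinality. Multisets also have $\uplus$ and multiplicities. It also has vectors, with length, read and update. An update out of range has no effect.
- $\mathsf{Arr}$, with parameters for indices and elements. A value is a pair $(d,r)$, where $d$ is a default element and $r$ is a finite set of pairs $(i,e)$ with $e\neq d$. We set $f\cdot(d,r)=(fd,\{(fi,fe)\mid(i,e)\in r,\ fe\neq fd\})$. The value is legal if $r$ is a partial function. Over an infinite index sort these are the almost constant arrays, with select, store and constant arrays.
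- $\mathsf{Arr}_m$, for index sorts with $m$ elements. A value is a finite set of pairs $(i,e)$, and it is legal if it is a function with $m$ arguments. The operations are the same.

### 3.2 Second challenge: standard values

**Definition 5 (Declaration and nested structure).** A *declaration* $\Delta$ consists of:

- container theories $C_1,\dots,C_r$ with disjoint signatures (renamed copies are allowed), whose own sorts together form a set $S$;
- a map $\delta$ that binds each parameter to a sort in $S$;
- a *priority* in $\mathbb N$ for each sort in $S$.

For an $S$-set $Z$, let $Z\delta$ be the family $p\mapsto Z_{\delta(p)}$. Then $F(Z)_s=F_s(Z\delta)$ defines a finitary endofunctor. Let $(N,\xi)$ be its final coalgebra. The *children* of $d\in N$ are the elements of $\operatorname{supp}(\xi d)$. We call $d$ *standard* if

- $\xi e$ is legal for every $e$ reachable from $d$, including $d$ itself; and
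- on every infinite path from $d$, the largest priority seen infinitely often is even.

Let $D$ be the $S$-set of standard elements. An element $d$ is standard iff $\xi d$ is legal and its children are standard. Thus $\xi$ maps $D$ bijectively onto the legal values in $F(D)$.

The *nested structure* $\mathcal A_\Delta$ has domain $D$. A predicate of $C_i$ is evaluated in $C_i(D\delta)$, after applying $\xi$ to the arguments in own-sort positions. We call $\Delta$ *decidable*, or *in NP*, if satisfiability of formulas in $\mathcal A_\Delta$ is.

A declaration has *kind* $\mathrm{ind}$ if all priorities are odd, and kind $\mathrm{coind}$ if all are even. Every declaration has kind $\mathrm{mix}$.

**Example 6.** Kind $\mathrm{ind}$ says that the child relation is well-founded. With constructors and $\mathsf{Arr}$, it gives the structures of almost constant arrays in which [1] builds its models. The trees of $\varphi_0$ use one constructor and $\mathsf{Seq}$, with priorities 0. A datatype of priority 1 whose nodes hold streams of priority 0 gives well-founded, infinitely branching trees.

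## 4 Decision Procedure

### 4.1 Restricted Problems

**Definition 7.** A *restricted problem* for $C$ has a finite $P$-set $X$ of *names*, and it marks each parameter as *open* or *closed*. Its constraints are:

- a cube whose arguments are names in parameter positions and variables in own-sort positions;
- *occurrence restrictions* $y\notin a$, for names $y$ and variables $a$, where the sets of names forbidden to the variables form a chain under inclusion;
- *separation restrictions* $a\not\equiv_E b$, for variables $a,b$ of the same sort and equivalences $E$ on $X$, where the equivalences used form a chain.

Let $H_p$ be a countably infinite set of fresh *atoms* if $p$ is open, and let it be empty otherwise. A *solution* assigns legal values of $C(X\cup H)$ to the variables so that all constraints hold. Here $y\notin a$ means $y\notin\operatorname{supp}(a)$.

A problem has kind $\mathrm{ind}$ if it has no separation restrictions, and kind $\mathrm{coind}$ if it has no occurrence restrictions. Every problem has kind $\mathrm{mix}$. A problem is *open* if all its parameters are.

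### 4.2 Translation of Formulas

Fix $\Delta$. Which sorts of $D$ are finite, and their sizes, are constants of the procedure.

A cube with variable set $X$ is *normal* if it has no equalities or disequalities between variables, and $|X_s|=|D_s|$ for each finite sort $s$. We ask for an *injective* satisfying assignment of such a cube.

Satisfiability reduces to this question by guessing. First guess the truth values of the atoms. Add $|D_s|$ variables for each finite sort $s$. Guess an arrangement that agrees with the equality literals and has exactly $|D_s|$ classes in each finite sort. Finally, keep one variable from each class.

In a directed graph on $X$, an *odd cycle* is a closed walk of positive length whose largest priority is odd.

**Definition 8 (Translation).** A *certificate* for a normal cube $\varphi$ consists of:

- a graph $G$ on $X$ without odd cycles, whose successor sets form a chain;
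- equivalences $E_0\supsetneq\dots\supsetneq E_m$ on $X$, where $E_0$ relates all variables of the same sort and $E_m$ is the identity.

It determines a restricted problem $\varphi_i$ for each $C_i$. The names are $X\delta$, and the variables are the members of $X$ whose sort is owned by $C_i$. A parameter is closed iff it is bound to a finite sort. The constraints are:

- (L1) the literals of $\varphi$ that belong to $C_i$, with arguments in parameter positions read as names;
- (L2) $y\notin x$, for each variable $x$ and name $y$ with $(x,y)\notin G$;
- (L3) $x\not\equiv_{E_k}y$, for all variables with $(x,y)\in E_k\setminus E_{k+1}$.

If $\Delta$ has kind $\mathrm{coind}$, we take $G$ complete, so (L2) is empty. If $\Delta$ has kind $\mathrm{ind}$, we replace each constraint in (L3) by $x\neq y$.

**Example 9.** In $\varphi_0$, let $a$ and $b$ stand for $uv$ and $vu$. Some $k$ has $(x,y)\in E_k\setminus E_{k+1}$. The constructor problem then requires $(a,b)\notin E_k$, so $(a,b)\in E_l\setminus E_{l+1}$ for some $l<k$. The sequence problem therefore contains $a\not\equiv_{E_l}b$. Since $E_l$ identifies $x$ and $y$, it has no solution.

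### 4.3 Correctness

**Theorem 10.** A normal cube $\varphi$ has an injective satisfying assignment in $\mathcal A_\Delta$ iff, for some certificate, all of $\varphi_1,\dots,\varphi_r$ are solvable.

Certificates and translations have polynomial size, and certificates can be checked in polynomial time. This gives the combination theorem.

**Theorem 11.** Let $\Delta$ be a fixed declaration of kind $\kappa$. Suppose that, for each component, solvability is decidable for the problems of kind $\kappa$ whose closed parameters are those bound to finite sorts. Then $\Delta$ is decidable. The same holds with "in NP" or "in PSPACE" in place of "decidable".

### 4.4 Necessity

We now show that open restricted problems cannot be avoided. For a container theory $C$ we define three *test declarations*. Each has a sort $U$ with constructors $\mathit{nil}$ and $\mathit{pair}:U\times U\to U$, and a constructor $\mathit{wrap}$ from each other sort into $U$. All parameters of $C$ are bound to $U$.

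- $T_{\mathrm{ind}}(C)$ has nothing else. All priorities are 1.
- $T_{\mathrm{coind}}(C)$ also has finite sets over $U$, with the operation $\{x,y\}$. All priorities are 0.
- $T_{\mathrm{mix}}(C)$ instead has a sort $W$, with one constructor $\mathit{hide}:U\to W$, and a *guard* container. The sort $W$ has priority 2, and all other sorts have priority 1.

The values of the guard container are $\bot$ and the triples $(x,x',z)\in W\times W\times U$ with $x\neq x'$. Its operation $\mathit{guard}(x,x',z)$ returns the triple if $x\neq x'$, and $\bot$ otherwise. Maps fix $\bot$ and act by $f\cdot\mathit{guard}(x,x',z)=\mathit{guard}(fx,fx',fz)$.

**Theorem 12.** For every container theory $C$ and kind $\kappa$, the open problems of kind $\kappa$ for $C$ reduce in polynomial time to satisfiability in $T_\kappa(C)$. They are decidable iff $T_\kappa(C)$ is.

Together with Theorem 11, this lets us test theories one at a time.

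**Corollary 13.** If $T_\kappa(C_1),\dots,T_\kappa(C_r)$ are decidable, then so is every declaration of kind $\kappa$ over copies of $C_1,\dots,C_r$ whose parameters are bound to infinite sorts.

**Example 14.** Decidability of $C$ alone is not enough, just as in unification theory [19]. Let $M_0,M_1,\dots$ enumerate Turing machines, none of which halts in 0 steps. Take values $(n,k,Y)$, where $n,k\in\mathbb N$ and $Y$ is a finite set of elements. Let $Q_n(y,a)$ hold if $a=(n,k,Y)$ and either $y\in Y$ or $M_n$ halts within $k$ steps.

Open problems without restrictions are decidable by finite search. Indeed, a value $a=(n,k,Y)$ can be replaced by $(n,0,Y')$, where $Y'$ holds a private atom and the names $y$ with $Q_n(y,a)$. Numbers $n$ absent from the problem are interchangeable. However, $Q_n(y,a)\wedge y\notin a$ is solvable iff $M_n$ halts.

For datatypes over infinite element sorts, Corollary 13 says that theories that nest decidably with constructors also nest decidably with each other. For codatatypes this is false.

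**Theorem 15.** There is a container theory $\mathsf{Blk}$, with countably many predicates, such that:

1. every declaration over copies of $\mathsf{Blk}$ and constructor theories is in NP, whatever its priorities;
2. $T_{\mathrm{coind}}(\mathsf{Blk})$ is undecidable.

Finite sets also have property 1, by the next theorem. So two theories with this property can be undecidable when nested together.

## 5 Instances

**Theorem 16.** Consider a fixed declaration with arbitrary priorities. Suppose its components are constructor theories, copies of $\mathsf{Arr}$, $\mathsf{Arr}_m$ and $\mathsf{Col}$, and structures whose cube satisfiability is in NP.

1. The declaration is in NP.
2. If copies of $\mathsf{Seq}$ are also allowed, it is decidable. If it moreover has kind $\mathrm{ind}$, it is in PSPACE.

Item 1 needs no stable infiniteness. It allows constant arrays, and arrays indexed by the sort being defined.

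Item 2 depends on the fact that Definition 8 never asserts a *positive* constraint $a\equiv_E b$. If $E$ identifies all letters, that constraint says $|a|=|b|$, and word equations with length equalities are undecidable [22].

## 6 Conclusion

Two kinds of restrictions suffice to combine finitary containers under recursion and corecursion. Occurrence restrictions exclude forbidden cycles. Separation restrictions exclude disequalities that only justify themselves. Over infinite element sorts, each kind is forced by a test declaration.

Several questions remain. The converse is not proved for closed parameters. The complexity bounds treat the declaration as fixed, and we give no elementary bound for corecursion through $\mathsf{Seq}$. Containers with infinite supports are not covered, and the procedure has not been implemented.

# Appendix

Appendices A and B prove the two directions of Theorem 10. Appendices C, D and E prove Theorems 12, 15 and 16. We use the following finite descriptions of nested values.

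**Definition 17 (System).** A *system* consists of disjoint finite $S$-sets $X$ of *nodes* and $H$ of *atoms*, and a legal *body* $\beta(x)\in F(X\cup H)$ for each node $x$. We require $H_s=\emptyset$ when $D_s$ is finite.

- Its *graph* has an edge $x\to y$ for each node $y\in\operatorname{supp}\beta(x)$.
- A *congruence* is an equivalence $K$ on $X$ such that $xKy$ implies $\beta(x)\equiv_K\beta(y)$. The system is *simple* if the identity is its only congruence.
- A *realization* is an injection $h:X\cup H\to D$ with $\xi h(x)=h\cdot\beta(x)$ for all nodes $x$.
- The system *satisfies* a normal cube over $X$ if each literal of each $C_i$ holds in $C_i((X\cup H)\delta)$. Here $x$ is read as $\beta(x)$ in own-sort positions and as itself in parameter positions.

By parametricity, a system with a realization $h$ satisfies a normal cube iff the assignment $h|_X$ does. In a simple system $\beta$ is injective, since identifying two nodes with equal bodies gives a congruence.

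## A Soundness

**Roadmap.** We extract a system from a satisfying assignment, and then read off the two parts of a certificate.

**Lemma 18.** A normal cube with an injective satisfying assignment is satisfied by a simple system without odd cycles.

*Proof:* Identify $X$ with its image in $D$. Let $H$ consist of the children of members of $X$ that lie outside $X$, and let $\beta=\xi|_X$. Since $X$ exhausts the finite sorts, this is a system. The inclusion realizes it, so it satisfies the cube.

Repeating an odd cycle would give a path that standard elements do not have. A congruence, extended to $N$, is the identity by Lemmas 1(2) and 2(1). ∎

**Lemma 19.** A system is simple iff there is a chain $E_0\supsetneq\dots\supsetneq E_m$ as in Definition 8 such that $\beta(x)\not\equiv_{E_k}\beta(y)$ whenever $(x,y)\in E_k\setminus E_{k+1}$.

*Proof:* Suppose the system is simple. Put $E_{k+1}=\{(x,y)\in E_k\mid\beta(x)\equiv_{E_k}\beta(y)\}$ until the sequence stabilizes. Its last term is a congruence, hence the identity.

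Conversely, take such a chain and a congruence $K$. Clearly $K\subseteq E_0$. If $K\subseteq E_k$ and $xKy$, then $\beta(x)\equiv_{E_k}\beta(y)$, so $(x,y)\in E_{k+1}$. By induction $K\subseteq E_m$. ∎

**Lemma 20.** A finite graph without odd cycles extends, on the same vertices, to one without odd cycles whose successor sets form a chain.

*Proof:* Take a maximal extension $G$ without odd cycles. If two successor sets are incomparable, then $G$ has edges $x\to y$ and $x'\to y'$, but neither $x\to y'$ nor $x'\to y$.

Adding $x\to y'$ creates an odd cycle. Cut that cycle at each use of the new edge. One of the pieces is a walk in $G$ from $y'$ to $x$, possibly of length 0, whose largest priority is odd. Symmetrically, there is such a walk from $y$ to $x'$. These walks and the two edges form an odd cycle of $G$, a contradiction. ∎

*Proof of Theorem 10, left to right:* Take the system of Lemma 18 and the chain of Lemma 19. Extend its graph to $G$ by Lemma 20, or to the complete graph for kind $\mathrm{coind}$. Then $x\mapsto\beta(x)$ solves every $\varphi_i$. For kind $\mathrm{ind}$, the disequalities hold because $\beta$ is injective. ∎

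## B Completeness

**Roadmap.** The local solutions together form a system. Its atoms must be replaced by standard values without making any two elements equal. The values of the nodes depend corecursively on this choice, so we find a good choice by counting.

**Lemma 21.** Every simple system without odd cycles has a realization.

*Proof:* Fix $L>|H|\cdot|X\cup H|$. Every atom has an infinite sort, so we can choose $L$ candidate values in $D$ for each atom. For each of the $L^{|H|}$ resulting maps $v:H\to D$, let $h_v$ be given by Lemma 2(2).

*Step 1: separating the atoms.* Fix an atom $z$ and an element $y\neq z$ of $X\cup H$ of the same sort. Once $v$ is fixed outside $z$, at most one choice of $v(z)$ gives $h_v(z)=h_v(y)$.

This is clear if $y$ is an atom. If $y$ is a node, the equality implies $\xi h_v(z)=h_v\cdot\beta(y)$. Thus $h_v$ solves the equations in which $z$ is turned into a node with body $\beta(y)$. By Lemma 2(2), that solution is determined by the values of the other atoms.

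So at most $|H|\cdot|X\cup H|\cdot L^{|H|-1}<L^{|H|}$ maps $v$ identify an atom with another element. Choose a map that does not, and put $h=h_v$.

*Step 2: injectivity.* The kernel of $h$ is an equivalence on $X$, extended by the identity. If $h(x)=h(y)$ for nodes $x,y$, then $h\cdot\beta(x)=h\cdot\beta(y)$. By Lemma 1(1), the kernel is a congruence. Hence $h$ is injective.

*Step 3: standardness.* Since $h$ is injective, $\xi h(x)$ is legal, and the children of $h(x)$ are exactly $h(\operatorname{supp}\beta(x))$. A path from $h(x)$ therefore either reaches the value of an atom, which is standard, or follows the graph of the system. On an infinite path of the second type, the nodes seen infinitely often are the vertices of a closed walk. Their largest priority is thus even. ∎

**Lemma 22.** A system with an acyclic graph and injective $\beta$ is simple.

*Proof:* List the nodes as $x_1,\dots,x_n$, with each node after its successors. Let $K$ be a congruence that is the identity on $\{x_1,\dots,x_{j-1}\}$. Suppose $x_iKx_j$ with $i<j$. Then $K$ is the identity on the union of the supports of both bodies, so $\beta(x_i)=\beta(x_j)$, which is impossible. The claim follows by induction on $j$. ∎

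*Proof of Theorem 10, right to left:* Let $H_s$ be countably infinite if $D_s$ is infinite, and empty otherwise. By parametricity, we may take the atoms of every $\varphi_i$ to be $H\delta$.

Each $x\in X$ is a variable of exactly one $\varphi_i$. Let $\beta(x)$ be its value in the solution, and discard unused atoms. This gives a system, which satisfies $\varphi$ by (L1). By (L2), its graph is contained in $G$. It is simple by (L3) and Lemma 19, or by Lemma 22 for kind $\mathrm{ind}$. Lemma 21 gives the required assignment. ∎

## C Necessity

We prove Theorem 12. The sort $U$ is infinite, and the restricted problems of constructors, finite sets and guards are in NP (Appendix E). So Theorem 11 shows that $T_\kappa(C)$ is decidable if the open problems of kind $\kappa$ are. It remains to give the reduction.

### C.1 The common construction

Take an open problem with names $X$ and cube $\psi$. List its separation restrictions as $a_k\not\equiv_{E_k}b_k$ for $1\le k\le m$, with $E_1\supseteq\dots\supseteq E_m$. Let $E_{m+1}$ be the identity.

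Regard the names as distinct variables of sort $U$. Below we define a term $t_y$ for each name $y$, built from the own-sort variables of the problem. The reduction outputs

$$\theta:=\psi\wedge\bigwedge_k a_k\neq b_k\wedge\bigwedge_y y=t_y .$$

With shared subterms, $\theta$ has polynomial size. In both constructions, the terms $t_y$ take pairwise distinct values whenever $a_k\neq b_k$ for all $k$. We write $\langle\dots\rangle$ for lists built from $\mathit{pair}$ and $\mathit{nil}$, and we fix distinct ground lists $\#y$ for the names.

**From $\theta$ to a solution.** Let $\alpha$ satisfy $\theta$. It is injective on names. Extend it to an injection of $P$-sets $j:X\cup H\to D\delta$, with $H$ finite, whose image contains the support of each $\xi\alpha(a)$. Write $\xi\alpha(a)=j\cdot\sigma(a)$. By parametricity, $\sigma$ satisfies $\psi$.

Let $\sim_k$ be the least equivalence on $D$ that relates $\alpha(a_k)$ to $\alpha(b_k)$ and is compatible with the operations that the test adds to $C$. We will check:

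(A) $yE_ky'$ implies $\alpha(y)\sim_k\alpha(y')$.

This gives the separation restrictions. Indeed, suppose $\sigma(a_k)\equiv_{E_k}\sigma(b_k)$. By (A) and Lemma 1(2), $\xi\alpha(a_k)\equiv_{\sim_k}\xi\alpha(b_k)$. The other generators of $\sim_k$ are the pairs $(o(\bar d),o(\bar e))$, where $o$ is an added operation and $\bar d\sim_k\bar e$. These also meet the hypothesis of Lemma 2(1), because the added operations commute with all maps. Hence $\alpha(a_k)=\alpha(b_k)$, contradicting $\theta$.

**From a solution to $\theta$.** Let $\sigma$ be a solution. Then $\sigma(a_k)\neq\sigma(b_k)$ for all $k$. We build a system whose atoms are those used by $\sigma$, given sort $U$.

There is one *value node* $[c]$ for each distinct value $c=\sigma(a)$. The other nodes are the subterms of the $t_y$, after each variable $a$ is replaced by $[\sigma(a)]$. Equal subterms are identified, and a subterm $\{t,t'\}$ is regarded as a set.

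Let $\rho$ send $y$ to the node of $t_y$ and fix the atoms. It is injective. The body of $[c]$ is $\rho\cdot c$. The body of any other node is its top operation applied to its argument nodes. Distinct nodes have distinct bodies. We will check:

(B) the system has no odd cycle, and no congruence relates $\rho(y)$ to $\rho(y')$ for $y\neq y'$.

Then a congruence is the identity on value nodes, since their bodies are supported by $\rho(X)$ and the atoms. By induction on the height of terms, it is the identity on all nodes. Lemma 21 gives a realization $h$. The assignment $a\mapsto h[\sigma(a)]$, $y\mapsto h\rho(y)$ satisfies $\theta$.

To check (B), we use a consequence of Lemma 1 that holds for every congruence $K$:

(∗) If $\rho(y)K\rho(y')$ implies $yE_ky'$ for all names, then $K$ does not relate $[\sigma(a_k)]$ to $[\sigma(b_k)]$.

### C.2 Kind coind

Put $u_k=\mathit{wrap}(a_k)$, $v_k=\mathit{wrap}(b_k)$, $e_0^0=\mathit{nil}$ and $e_0^1=\mathit{pair}(\mathit{nil},\mathit{nil})$. For $k\geq1$, put

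$$e_k^0=\mathit{wrap}\{\mathit{pair}(e_{k-1}^0,u_k),\ \mathit{pair}(e_{k-1}^1,v_k)\},$$
$$e_k^1=\mathit{wrap}\{\mathit{pair}(e_{k-1}^0,v_k),\ \mathit{pair}(e_{k-1}^1,u_k)\}.$$

These two values differ iff $e_{k-1}^0\neq e_{k-1}^1$ *and* $u_k\neq v_k$. Let $t_y$ be the list with one entry for each $0\le k\le m$ and each name $z$. That entry is $e_k^1$ if $yE_{k+1}z$, and $e_k^0$ otherwise.

*Proof of (A):* From $u_k\sim_kv_k$ we get $e_k^0\sim_ke_k^1$, and then $e_l^0\sim_ke_l^1$ for all $l\geq k$. If $yE_ky'$, the entries of $t_y$ and $t_{y'}$ at levels $l<k$ are identical, since $E_{l+1}\supseteq E_k$. Their remaining entries are related by $\sim_k$.

*Proof of (B):* All priorities are even, so there is no odd cycle. Let $K$ be a congruence. It does not relate $e_0^0$ to $e_0^1$.

Suppose it does not relate $e_{k-1}^0$ to $e_{k-1}^1$. Related lists have related entries, so $\rho(y)K\rho(y')$ implies $yE_ky'$. If $k\le m$, then by (∗), $K$ does not relate $u_k$ to $v_k$. Thus $\mathit{pair}(e_{k-1}^0,u_k)$ is related to neither member of the set in $e_k^1$. So $K$ does not relate $e_k^0$ to $e_k^1$.

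By induction, $\rho(y)K\rho(y')$ implies $yE_{m+1}y'$, that is, $y=y'$.

### C.3 Kinds ind and mix

Let $t_y^{m+1}=\langle\#y,\mathit{wrap}(c_1),\dots,\mathit{wrap}(c_n)\rangle$, where $c_1,\dots,c_n$ are the variables $c$ that have the restriction $y\notin c$. For $k\le m$, let $y_k$ be a fixed representative of the $E_k$-class of $y$, and put

$$t_y^k=\big\langle\#y_k,\ \mathit{wrap}\big(\mathit{guard}(\mathit{hide}(\mathit{wrap}(a_k)),\ \mathit{hide}(\mathit{wrap}(b_k)),\ t_y^{k+1})\big)\big\rangle .$$

Set $t_y=t_y^1$. For kind $\mathrm{ind}$ we have $m=0$, so neither $W$ nor guards occur.

*Occurrence restrictions:* If $\alpha$ satisfies $\theta$, none of these guards is $\bot$. So for each restriction $y\notin a$, there is a path from $\alpha(y)$ to $\alpha(a)$ through sorts of priority 1. If $y\in\operatorname{supp}\sigma(a)$, then $\alpha(y)$ is a child of $\alpha(a)$. This closes an odd cycle, contradicting standardness.

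*Proof of (A):* The guards at level $k$ are all $\sim_k$-related to $\bot$. If $yE_ky'$, then $t_y$ and $t_{y'}$ are identical outside those guards.

*Proof of (B):* An odd cycle avoids $W$. Edges from terms to their arguments decrease height, so the cycle passes through value nodes. From a value node it moves to some $\rho(y)$. It then descends to $[\sigma(a)]$ for some restriction $y\notin a$, and moves to some $\rho(y')$ with $y'\in\operatorname{supp}\sigma(a)$.

Thus $a$ forbids $y$ but not $y'$. The forbidden sets form a chain, so every variable that forbids $y'$ also forbids $y$. The number of variables forbidding the current name therefore strictly decreases around the cycle, which is impossible.

Now let $K$ be a congruence. By induction on height, $K$-related ground lists are equal. Suppose that $\rho(y)K\rho(y')$ implies $t_y^kKt_{y'}^k$, as it does for $k=1$. Comparing first entries shows that it also implies $yE_ky'$. If $k\le m$, then by (∗) the guards at level $k$ do not become $\bot$ modulo $K$. Their third arguments are then related, which gives the same implication for $k+1$. At level $m+1$ we obtain $y=y'$. ∎

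## D Failure of Modularity

We prove Theorem 15. A *shape* is a triple $\tau=(n,k,c)$ with $n,k\in\mathbb N$ and $\emptyset\neq c\subseteq\{1,2\}$. The choice $c=\{1,2\}$ is permitted only if $M_n$ halts within $k$ steps.

The theory $\mathsf{Blk}$ has one parameter and one own sort. Its values over $X$ are the tuples $(\tau,i,b,x,y)$ with $i\in\{1,2\}$, $b\in\{0,1\}$ and $x,y\in X$. We identify $(\tau,i,0,x,x)$ with $(\tau,i,1,x,x)$ when $i\notin c$. Maps act on $x$ and $y$.

A value is legal if $x\neq y$, and its *block* is then $(\tau,x,y)$. The predicate $R_n(x,y,a_1^0,a_1^1,a_2^0,a_2^1)$ says that, for some shape $\tau$ with first component $n$, we have $a_i^b=(\tau,i,b,x,y)$ for all $i,b$.

**Undecidability.** Let $E$ identify the names $x$ and $y$. Given the atom $R_n$ above, the restriction $a_i^0\not\equiv_Ea_i^1$ holds iff $i\in c$. The atom together with both restrictions is therefore solvable iff $M_n$ halts. Item 2 follows from Theorem 12.

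**Decidability.** Consider a declaration as in item 1. By Lemmas 18 and 21, it suffices to decide whether a normal cube $\varphi$ is satisfied by a simple system without odd cycles. We show that such a system can be made small, with every $c$ a singleton. It can then be guessed and checked in polynomial time, using the refinement in Lemma 19. No halting information is needed.

Start from any such system. Give each block $B=((n,k,c),x_B,y_B)$ that occurs in it a new shape $(n',k_B,\{i_B\})$. The numbers $k_B\le|X|$ are pairwise distinct. We take $n'=n$ if $R_n$ occurs in $\varphi$, and otherwise the least index absent from $\varphi$. This preserves the graph and all literals. It remains to choose the $i_B$ so that the new system is simple.

Consider pairs of distinct elements of $X\cup H$ of the same sort. Call a pair *apart* if no congruence of the new system relates it. If both elements are nodes whose bodies have the same constructor, the *successors* of the pair are its pairs of distinct corresponding arguments. All other pairs are *terminal*.

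Every pair reaches a terminal pair. Otherwise, the pairs reachable from it would generate a nontrivial congruence of the old system. Moreover, a congruence that relates a pair also relates its successors. So a pair is apart if it reaches a pair that is apart.

A terminal pair is apart if it contains an atom, or if its bodies differ in their constructors, their blocks, or their components $i$. The only remaining terminal pairs consist of two nodes whose bodies differ only in $b$. Call such a pair the *port* $(B,i)$. It is apart if $i=i_B$, or if $(x_B,y_B)$ is apart.

For each block $B$, choose one terminal pair reachable from $(x_B,y_B)$. If it is a port $(B',i)$, draw an arrow from $B$ to $B'$ labelled $i$. Every block has at most one outgoing arrow. If $B'$ lies on a cycle of arrows, let $i_{B'}$ be the label of the unique arrow entering it on that cycle. Choose the other $i_{B'}$ arbitrarily.

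Now $(x_B,y_B)$ is apart if $B$ lies on a cycle or has no outgoing arrow. If $B\to B'$ and $(x_{B'},y_{B'})$ is apart, then every port of $B'$ is apart, and so $(x_B,y_B)$ is apart. Following arrows from any block ends in a cycle or in a block with no outgoing arrow. Hence all pairs $(x_B,y_B)$ are apart. So are all ports, and therefore all pairs. ∎

## E Decidability of the Instances

By Theorem 11, it suffices to solve the restricted problems of each component of Theorem 16, with open or closed parameters. For a total operation $o$ with values in an own sort, we replace a literal $b\neq o(\bar a)$ by $b'=o(\bar a)\wedge b\neq b'$. A disequality is a separation restriction for the identity.

### E.1 Bounded values and arrays

For a structure, a restricted problem is just a cube. For constructor theories, $\mathsf{Arr}_m$ and guards, values have bounded size, so a solution can be guessed and checked.

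For $\mathsf{Arr}$, take a solution. If $a\not\equiv_Eb$, then $q_E\cdot a$ and $q_E\cdot b$ differ in their defaults, or in their entries over one class of indices. Such a class is a set of names or a single atom.

Keep all named indices and at most one witnessing atom for each separation restriction. Delete the entries at all other indices from all arrays. This preserves the literals and the witnesses, and it does not enlarge supports. The result is a solution of polynomial size.

### E.2 Sets, multisets and vectors

We use the following theorem of Piskac and Kuncak [20]. Satisfiability is in NP for quantifier-free formulas over finite multisets with $\emptyset,\cup,\cap,\uplus,\setminus,\subseteq$, the underlying-set operation, cardinality and linear integer arithmetic.

Represent a set or multiset variable $a$ by an integer $a_y\geq0$ for each name $y$, and a multiset $a^\circ$ of atoms. For sets, require that $a_y\le1$ and that $a^\circ$ equals its underlying set. For a closed parameter, require $a^\circ=\emptyset$.

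The operations act separately on these parts, and $|a|=|a^\circ|+\sum_ya_y$. The restriction $y\notin a$ becomes $a_y=0$. For multisets, $a\not\equiv_Eb$ becomes

$$a^\circ\neq b^\circ\ \vee\bigvee_{Y\text{ a class of }E}\ \sum_{y\in Y}a_y\neq\sum_{y\in Y}b_y .$$

For sets, the disjunct for $Y$ says instead that exactly one of the two sums is zero.

For vectors, $a\not\equiv_Eb$ means that the lengths differ or that some position holds unrelated entries. Let $J$ contain the integer variables used as positions, and a fresh witness position for each separation restriction.

Take a solution. For each length $\ell$, choose a position below $\ell$ that is not a value of $J$, if one exists. In every vector of length $\ell$, copy the entry there to all positions that are not values of $J$. All constraints remain true.

Each vector is now described by its length, its entries at $J$, and one default entry. Guess these entries among the names and, for an open parameter, polynomially many atoms. Consistency at equal positions, and each constraint, become arithmetic formulas of polynomial size. In particular, the default occurs in a vector of length $\ell$ iff

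$$\bigvee_{t=0}^{|J|}\Big(t<\ell\wedge\bigwedge_{j\in J}j\neq t\Big).$$

Conjoining these formulas with those for sets and multisets gives an instance of the cited theorem. This proves Theorem 16(1).

### E.3 Sequences

We first make the alphabet finite. If the parameter is open, list the atoms as $z_1,z_2,\dots$. Let $\gamma$ be the monoid morphism that fixes names and sends $z_j$ to $z_1^jz_2$. It is injective and preserves occurrences of names. For each $E$, it induces an injective morphism on words over the quotient alphabet. Hence $\gamma$ maps solutions to solutions.

So we may work over the finite alphabet $A$ consisting of the names and, in the open case, $z_1$ and $z_2$. The cube and the occurrence restrictions form a Boolean combination $\Phi$ of word equations and regular constraints. Its satisfiability is in PSPACE [21], which settles kind $\mathrm{ind}$.

For separation restrictions we use [14, Theorem 2]. Let $a_1,\dots,a_n$ be the variables. One can compute an alphabet $\Gamma\supseteq A\cup\{\#\}$, a letter $c\in\Gamma$, and a finite automaton labelled by endomorphisms of $\Gamma^*$, such that

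$$\{\sigma(a_1)\#\cdots\#\sigma(a_n)\mid\sigma\models\Phi\}=\{g_1\circ\dots\circ g_t(c)\mid g_1,\dots,g_t\text{ labels an accepting path}\}.$$

*Step 1: one polynomial for all restrictions.* Put $B=|A|+1$. For an equivalence $E$, give its classes distinct nonzero digits in base $B$. Let $\mathrm{val}_E(w)$ be the number spelled by $w$. Then $w\equiv_Ew'$ iff $\mathrm{val}_E(w)=\mathrm{val}_E(w')$.

The function $w_1\#\cdots\#w_n\mapsto\mathrm{val}_E(w_i)$ is an entry of a morphism into integer matrices. To see this, act on row vectors with $n$ blocks of two coordinates. A letter with digit $d$ maps block $i$ by $(s,s')\mapsto(Bs+ds',s')$ and fixes the other blocks. The letter $\#$ shifts each block to the next. Starting from $(0,1)$ in the first block and zeros elsewhere, the last block ends as $(\mathrm{val}_E(w_i),1)$.

Take the direct sum $\mu$ of the morphisms needed, and extend it arbitrarily to $\Gamma$. Multiply the differences $\mathrm{val}_E(w_i)-\mathrm{val}_E(w_j)$ over all restrictions $a_i\not\equiv_Ea_j$. This gives a polynomial $Q$ in the matrix entries. A word $w$ encoding a solution of $\Phi$ meets all separation restrictions iff $Q(\mu(w))\neq0$.

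*Step 2: deciding whether it always vanishes.* Let $\nu$ be a morphism from $\Gamma^*$ to matrices of the same size, whose entries on letters are indeterminates. Each endomorphism $g$ of $\Gamma^*$ induces a ring homomorphism $g^*$ on rational polynomials in these indeterminates, given by $(g^*f)(\nu)=f(\nu\circ g)$.

For a state $q$, let $I_q$ be the ideal generated by the polynomials $Q(\nu(g_1\circ\dots\circ g_t(c)))$, over all paths from $q$ to a final state. These are the least ideals such that:

- $Q(\nu(c))\in I_q$ if $q$ is final;
- $g^*(I_{q'})\subseteq I_q$ for each transition from $q$ to $q'$ labelled $g$.

Compute them by applying these rules to generators, adding a polynomial only if it lies outside the current ideal. Membership is decidable using Gröbner bases. The process terminates by Hilbert's basis theorem.

The restricted problem is solvable iff, for some initial state $q$, some generator of $I_q$ is nonzero at $\nu=\mu$. This proves Theorem 16(2). ∎
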